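# Unbalanced dispersal can create quadratically many coexistence thresholds in rock-paper-scissors metacommunities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the patch model of Schreiber and Killingback, a rock-paper-scissors metacommunity persists if its three invasion rates have a larger product than its three exclusion rates. When a common fraction $d$ of offspring leaves every patch, they assert that one critical value of $d$ separates persistent communities from extinction prone ones. We determine how far this holds when mortality and basal fecundity are spatially uniform. A dispersal kernel has at most one threshold for all payoffs if and only if it is doubly stochastic. Three patches in a row already give a counterexample. Moreover, any $k$ values in $(0,1)$ are exactly the thresholds of some landscape with $8\lceil\sqrt{k/2}\rceil+6$ patches. In this landscape the three strategies are cyclically symmetric, every isolated patch is extinction prone, and the column sums of the kernel are as close to one as desired. The number of patches is optimal up to a constant factor: for cyclically symmetric payoffs, the largest number of thresholds on $n$ patches is of order $n^2$. For general payoffs it is at most $6n^6$.

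**Author's Summary:** Limited movement can preserve three cyclic competitors that cannot coexist at any one site. It is natural to expect that, once movement is fast enough to destroy this protection, faster movement cannot restore it. In a standard model of competition for space, we show that this expectation is guaranteed only if all patches receive equal shares of the dispersers. In suitably built landscapes, persistence is lost and regained as often as one likes.

**Keywords:** rock-paper-scissors game, metacommunity, permanence, dispersal threshold, reduction principle

## Introduction

Cyclic dominance occurs among lizard mating types and among bacterial strains [Sinervo and Lively, 1996; Kerr et al., 2002]. If losing costs more than winning pays, a well-mixed rock-paper-scissors population spirals toward the loss of its diversity [Hofbauer and Sigmund, 1998]. Spatial structure can prevent this. In lattice simulations it does so up to a critical mobility [Reichenbach et al., 2007].

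Schreiber and Killingback [2013] gave an analytical counterpart of this picture for heterogeneous patches. They reduced persistence to a comparison of six eigenvalues. They also stated that, under unconditional dispersal, the comparison changes its outcome at most once as the dispersal rate grows. In particular, a community that persists at the highest dispersal rates should persist at all lower ones.

Such a statement is what the reduction principle suggests. Uniformly increasing the mixing in a linear population model lowers its growth rate [Karlin, 1982; Kirkland et al., 2006; Altenberg, 2012a]. Exceptions are known when the environment fluctuates or when several mixing processes act together [Schreiber and Li, 2011; Altenberg, 2012b]. Here the environment is constant and there is one dispersal process. However, offspring compete for a fixed number of sites, so growth rates are governed by a *backward* migration matrix. As is familiar in population genetics, this matrix involves a renormalization unless migration is conservative [Nagylaki, 1980; Bürger, 2014].

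We show that this renormalization can destroy the single threshold, and we measure by how much. We identify the kernels for which the threshold statement is true, realize every finite set of thresholds, and find the order of their maximal number for cyclically symmetric payoffs. We know of no earlier example with several thresholds in this model, and of no earlier bound on their number for general kernels.

## Model and Methods

### The game in a patchy landscape

There are $n\ge2$ patches, and $x_i^r$ is the frequency of strategy $i\in\{1,2,3\}$ in patch $r$. The model of Schreiber and Killingback is

$$
\frac{dx_i^r}{dt}=-m\,x_i^r+m\,\frac{\sum_s d_{sr}\sum_j A_{ij}(s)x_i^sx_j^s}{\sum_s d_{sr}\sum_{j,l}A_{jl}(s)x_j^sx_l^s},
\qquad
A(r)=a+\begin{pmatrix}0&-c_1^r&b_1^r\\ b_2^r&0&-c_2^r\\ -c_3^r&b_3^r&0\end{pmatrix}. \tag{1}
$$

As in their main text, the mortality $m>0$ and the basal fecundity $a>0$ (added to every entry) do not depend on the patch. Benefits and costs satisfy $b_i^r>0$ and $0<c_i^r<a$. Payoffs are *cyclically symmetric* if $b_i^r=b^r$ and $c_i^r=c^r$ for all $i$. Patch $r$ is *locally extinction prone* if $\prod_i b_i^r<\prod_i c_i^r$.

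The entry $d_{sr}$ is the fraction of offspring born in $s$ that end up in $r$. Dispersal is *unconditional*, meaning that

$$D=(d_{sr})=(1-d)I+dP,\qquad 0<d\le1 .$$

The *kernel* $P=(p_{sr})$ is irreducible and row stochastic, with zero diagonal. A kernel together with payoffs is a *landscape*. The *inflow* of patch $r$ is $q_r=\sum_s p_{sr}$. We call $P$ *balanced* if it is doubly stochastic, that is, if every $q_r$ equals $1$.

### Analytical methods

Write $\operatorname{sm}(A)$ for the stability modulus of a matrix $A$, the largest real part of its eigenvalues. The backward migration matrix is the row stochastic matrix

$$M(d)_{rs}=\frac{d_{sr}}{1-d+dq_r}.$$

For $f\in(-1,\infty)^n$, put

$$\lambda(f,d)=\operatorname{sm}\big(M(d)(I+\operatorname{diag}f)-I\big). \tag{2}$$

Let $b_i=(b_i^r)_r$ and $c_i=(c_i^r)_r$. Linearization of (1) at the single strategy equilibria gives the invasion and exclusion rates

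$$\mathcal I_i=m\,\lambda(b_i/a,d),\qquad \mathcal E_i=-m\,\lambda(-c_i/a,d).$$

Set

$$\Delta(d)=\mathcal I_1\mathcal I_2\mathcal I_3-\mathcal E_1\mathcal E_2\mathcal E_3 .$$

Let $S_0$ be the set of states in which some strategy is absent from all patches.

**Persistence criterion** [Schreiber and Killingback, 2013, building on Hofbauer and Schreiber, 2010]. *If $\Delta(d)>0$, the metacommunity persists: there is $\rho>0$ with $\liminf_{t\to\infty}x_i^r(t)\ge\rho$ for all $i,r$ and all initial states outside $S_0$. If $\Delta(d)<0$, it is extinction prone: all solutions starting near $S_0$ converge to $S_0$.*

Appendix A includes a short proof for completeness. A *threshold* is a point of $(0,1)$ at which $\Delta$ changes sign.

The function $\lambda(f,\cdot)$ is continuous on $[0,1]$ and analytic on $(0,1]$. Since $M(d)$ is stochastic, $\min f\le\lambda(f,d)\le\max f=\lambda(f,0)$. Hence all six rates are positive, and

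$$\Delta(d)\le\Delta(0). \tag{3}$$

A community that persists at some dispersal rate therefore persists at all sufficiently small positive rates, whatever the kernel.

## Results

### Three patches in a row

Let dispersers move to a randomly chosen neighbor along a row of three patches, so that $p_{12}=p_{32}=1$ and $p_{21}=p_{23}=1/2$. Take $a=99$ and let all costs equal $10$. Let the benefits of the three strategies be $(22,22,1)$ in the middle patch and $(1,1,22)$ in the end patches. Every patch is locally extinction prone, since $484$ and $22$ are less than $1000$. We have

$$
M(\tfrac12)=\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix},\qquad
M(1)=\frac12\begin{pmatrix}0&2&0\\1&0&1\\0&2&0\end{pmatrix}.
$$

Measure rates in units of $m/a$. Each exclusion rate is $10$. A strategy with benefit $b'$ in the middle and $b''$ at the ends has invasion rate $(b'+2b'')/3$ at $d=1/2$. At $d=1$ its invasion rate is $\sqrt{(a+b')(a+b'')}-a$.

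| Dispersal rate | Invasion rates | $\prod\mathcal I_i$ | $\prod\mathcal E_i$ | Outcome |
|---|---|---|---|---|
| $d\to0$ | $22,22,22$ | $10648$ | $1000$ | persists |
| $d=1/2$ | $8,8,15$ | $960$ | $1000$ | extinction prone |
| $d\to1$ | $11,11,11$ | $1331$ | $1000$ | persists |

This contradicts the single threshold statement as it is worded in the main text of arXiv:1207.0485. (We have not consulted the appendices of that paper, and nothing here depends on them.) In that text the scalar linearization is normalized by the column sums of $D$, as (1) requires, whereas the matrix $\Psi$ in its vector form is written with row sums. The two agree exactly when $P$ is balanced. The simulations there use a balanced kernel and are unaffected.

### Kernels with a single threshold

Every unbalanced kernel behaves like this example for some payoffs (Appendix B).

**Theorem 1.** *Fix a kernel $P$.*

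1. *If $P$ is balanced, then for any payoffs $\Delta$ is constant or strictly decreasing, so there is at most one threshold.*
2. *If $P$ is not balanced, let $0<d_1<d_2\le1$ be arbitrary. There are payoffs, locally extinction prone in every patch, for which the metacommunity persists at all small $d>0$, is extinction prone at $d_1$, and persists at $d_2$.*

Part 1 is the valid case of the statement of Schreiber and Killingback, and follows directly from Karlin's theorem. Part 2 shows that it extends to no other kernel. For instance, dispersal to a uniformly chosen neighbor in a connected graph guarantees at most one threshold if and only if the graph is regular.

The mechanism is clearest under weak selection. A rare strategy then experiences a weighted average of its local payoffs, and the weight of patch $r$ carries the factor $1-d+dq_r$. Raising $d$ shifts weight toward patches with a large inflow, and these may favor the rare strategy.

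### Prescribed thresholds

By (3), the lowest dispersal rates give persistence if any do. Our main result shows that there is no other restriction on the order or position of finitely many thresholds (Appendix C).

**Theorem 2.** *Let $k\ge1$, $0<d_1<\dots<d_k<1$ and $0<\eta<1$. For every*

$$n\ge 8\big\lceil\sqrt{k/2}\,\big\rceil+6$$

*there is a landscape with $n$ patches and cyclically symmetric payoffs such that*

1. *$0<b^r<c^r<\eta a$ and $|q_r-1|<\eta$ for every patch $r$;*
2. *the zeros of $\Delta$ in $[0,1]$ are exactly $d_1,\dots,d_k$, all are simple, and $\Delta(0)>0$.*

The metacommunity thus persists on $(0,d_1)$, is extinction prone on $(d_1,d_2)$, persists on $(d_2,d_3)$, and so on. This happens although in every contest the loser pays more than the winner gains. Because the zeros are simple, their number is unchanged by small perturbations of the landscape.

The construction has two loosely connected regions, one controlling invasion and the other exclusion. We first tune them so that the two rates agree to leading order. The invasion region contains $2g^2$ adjustable links among $O(g)$ patches. A partial fraction identity shows that these links, with one payoff, can give $\Delta$ the sign pattern of a chosen polynomial of degree $2g^2$.

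### The maximal number of thresholds

The number of patches in Theorem 2 has the optimal order (Appendix D).

**Theorem 3.** *Consider a landscape with $n$ patches for which $\Delta$ is not identically zero.*

1. *If payoffs are cyclically symmetric, $\Delta$ has at most $2n^2$ zeros in $(0,1]$. If also the benefits or the costs are spatially constant, there are at most two thresholds.*
2. *For arbitrary payoffs, $\Delta$ has at most $6n^6$ zeros in $(0,1]$.*

Let $\mathcal T(n)$ be the largest number of thresholds among landscapes with $n$ patches and cyclically symmetric payoffs. For $n\ge14$, Theorems 2 and 3 give

$$2\left\lfloor\frac{n-6}{8}\right\rfloor^2\le\mathcal T(n)\le2n^2. \tag{4}$$

## Discussion

The eigenvalue criterion of Schreiber and Killingback holds for every kernel, as does their conclusion that weak mixing is most favorable to it. A unique critical dispersal rate is guaranteed only by balance. The same condition appears in the isothermal theorem of Lieberman et al. [2005], which concerns fixation probabilities. In our setting, nearly equal inflows are no substitute for equal ones. Thirty patches, the number in the simulations of Schreiber and Killingback, can have eighteen thresholds with inflows arbitrarily close to one.

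Our landscapes with many thresholds are finely tuned. They use widely separated rates, and $|\Delta|$ is small between thresholds. They show what a general theorem cannot exclude, and we do not claim that they are typical. The three-patch example shows that a return of persistence needs no such separation. Also, being extinction prone is a property of the dynamics near $S_0$, and it does not rule out an interior attractor.

Two questions remain open. The bounds in (4) differ asymptotically by a factor of $64$. Without cyclic symmetry, we know only that the maximal number of thresholds has order between $n^2$ and $n^6$.

## Appendix A: Preliminaries and the persistence criterion

Rescaling time and payoffs, we take $a=m=1$ in all appendices. A matrix is *quasi-positive* if its off-diagonal entries are nonnegative. We use the following Perron–Frobenius facts for such a matrix $A$.

- $\operatorname{sm}(A)$ is at least the stability modulus of any principal submatrix.
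- If $Ay\ge0$ for a positive vector $y$, then $\operatorname{sm}(A)\ge0$.
- If $A$ is irreducible, $\operatorname{sm}(A)$ is a simple eigenvalue with a positive eigenvector, and no other eigenvalue has a nonnegative eigenvector. The eigenvalue and its normalized eigenvector depend analytically on $A$. Multiplying rows by positive numbers preserves the sign of $\operatorname{sm}(A)$.

Put $z=(1-d)/d$. The matrix in (2) is similar to $J=(I+\operatorname{diag}f)M(d)-I$. Thus

$$\lambda(f,d)=\operatorname{sm}(J),\qquad (Jy)_r=\frac{1+f_r}{z+q_r}\sum_s p_{sr}(y_s-y_r)+f_ry_r. \tag{A1}$$

*Proof of the persistence criterion.* We use the average Lyapunov function method of Hofbauer [1981]. Write (1) as $\dot{\mathbf x}_i=G_i(\mathbf x)\mathbf x_i$, where $\mathbf x_i=(x_i^r)_r$ and each $G_i(\mathbf x)$ is quasi-positive and irreducible. Let $|\mathbf x_i|=\sum_r x_i^r$. By irreducibility and compactness, there is $C>0$ with

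$$x_i^r(t+1)\ge C|\mathbf x_i(t)|\quad\text{for all }i,r,t. \tag{A2}$$

Every solution in $S_0$ tends to a single strategy equilibrium. Indeed, suppose exactly two strategies are present and $i$ is the dominant one. Its share of the offspring born in patch $s$ is a continuous function $F_s(x_i^s)$, with $F_s(x)>x$ on $(0,1)$ and $F_s(1)=1$. The quotient in (1) is a weighted average of these shares. So $u=\min_r x_i^r$, which is positive for $t>0$, satisfies almost everywhere

$$\dot u\ge\min_s\min_{u\le x\le1}F_s(x)-u .$$

The right side is continuous in $u$ and positive on $(0,1)$. Hence $u\to1$.

Adjoin probability vectors $\mathbf y_i$ with $\mathbf x_i=|\mathbf x_i|\mathbf y_i$, evolving by

$$\dot{\mathbf y}_i=G_i\mathbf y_i-\psi_i\mathbf y_i,\qquad \psi_i=\mathbf 1^TG_i\mathbf y_i .$$

The extended state space is compact. If $\mathbf x$ tends to the equilibrium of strategy $j$, each $\mathbf y_i$ tends to the positive eigenvector of the limiting matrix $G_i$. Therefore $(\psi_j,\psi_{j+1},\psi_{j-1})\to(0,\mathcal I_{j+1},-\mathcal E_{j-1})$, with indices modulo $3$.

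Let $\vartheta^3=\prod\mathcal I_i/\prod\mathcal E_i$, and choose $\rho_i>0$ with $\rho_{j+1}\mathcal I_{j+1}=\vartheta\rho_{j-1}\mathcal E_{j-1}$ for all $j$. The function $V=\prod|\mathbf x_i|^{\rho_i}$ satisfies $\dot V=V\sum\rho_i\psi_i$. Along every solution with $V=0$, the bounded function $\sum\rho_i\psi_i$ has a limit with the sign of $\Delta$.

Suppose $\Delta\ne0$. By compactness, there are $v_0>0$ and $T>1$ such that, starting from $0<V\le v_0$, at some time in $[1,T]$ the value of $V$ has at least doubled (if $\Delta>0$) or at least halved (if $\Delta<0$). In the first case $\liminf V$ has a uniform positive lower bound, and (A2) gives persistence. In the second case $V\to0$ whenever $V(0)\le v_0$. ∎

## Appendix B: Proof of Theorem 1

Karlin [1982, Theorem 5.2] proved the following. If $R$ is irreducible and stochastic and $W$ is a positive diagonal matrix that is not scalar, then the spectral radius of $((1-d)I+dR)W$ is strictly decreasing on $[0,1]$.

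For balanced $P$ we have $M(d)=(1-d)I+dP^T$. So each $\mathcal I_i$ is constant or strictly decreasing, and each $\mathcal E_i$ is constant or strictly increasing. All are positive, which proves part 1.

For part 2, let $\zeta$ be a positive left null vector of $P^T-\operatorname{diag}(q_r)$, an irreducible quasi-positive matrix with zero row sums. Since

$$M(d)-I=d\,\operatorname{diag}(1-d+dq_r)^{-1}\big(P^T-\operatorname{diag}(q_r)\big),$$

the stationary distribution of $M(d)$ satisfies $\pi_r(d)\propto\zeta_r(1-d+dq_r)$. For fixed $d>0$, perturbation of a simple eigenvalue gives

$$\lambda(\varepsilon f,d)=\varepsilon\,\pi(d)\cdot f+O(\varepsilon^2). \tag{B1}$$

The inflows average to one, so an unbalanced kernel has patches $r,s$ with $q_r>q_s$. The ratio $R(d)=\pi_r(d)/\pi_s(d)$ is then strictly increasing. Choose $K$ with $R(d_1)^2<K^3<R(d_2)^2$. In terms of standard basis vectors, let

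$$\hat b_1=\hat b_2=\mathbf e_r,\qquad \hat b_3=\mathbf e_s,\qquad \hat c_1=\hat c_2=\hat c_3=K\mathbf e_s .$$

Then $\prod_i\pi\cdot\hat b_i-\prod_i\pi\cdot\hat c_i=\pi_s^3(R^2-K^3)$ is negative at $d_1$ and positive at $d_2$. Also, the product of the three benefits vanishes in every patch.

Add a small positive constant to all costs, and then a much smaller one to all benefits. This preserves both signs and makes every patch locally extinction prone. Finally multiply all benefits and costs by a small $\varepsilon>0$. By (B1), $\Delta(d_1)<0<\Delta(d_2)$, and (3) gives $\Delta(0)>0$. ∎

## Appendix C: Proof of Theorem 2

We first build an auxiliary network and then turn it into a landscape. Combining nearly independent blocks is a familiar source of spectral counterexamples [e.g. Altenberg and Cohen, 2020]. The following lemma is a version of the standard elimination of fast variables.

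**Lemma.** *Let $\xi$ range over a compact box. Suppose that*

$$J_\delta(\xi)=\begin{pmatrix}A&B\\ C/\delta&H/\delta\end{pmatrix}$$

*is quasi-positive and irreducible for small $\delta>0$, where $A,B,C,H$ are smooth in $(\xi,\delta)$ near $\delta=0$. Suppose that at $\delta=0$, for every $\xi$, we have $\operatorname{sm}(H)<0$ and $J_0=A-BH^{-1}C$ is irreducible or $1\times1$. Then $\operatorname{sm}(J_\delta)\to\operatorname{sm}(J_0)$ in $C^1$, as a function of $\xi$, when $\delta\downarrow0$.*

*Proof.* For bounded $\ell$ and small $\delta\ge0$, the matrix $(\delta\ell I-H)^{-1}$ is nonnegative. So $S=A+B(\delta\ell I-H)^{-1}C$ is quasi-positive and, being close to $J_0$, irreducible or $1\times1$. Hence $\operatorname{sm}(S)$ is smooth in $(\xi,\delta,\ell)$. At $\delta=0$ it equals $\operatorname{sm}(J_0)$ for every $\ell$.

The implicit function theorem and compactness give a smooth solution $\ell(\xi,\delta)$ of $\ell=\operatorname{sm}(S)$ with $\ell(\xi,0)=\operatorname{sm}(J_0)$. If $u$ is the positive eigenvector of $S$, then $(u,(\delta\ell I-H)^{-1}Cu)$ is a nonnegative eigenvector of $J_\delta$ with eigenvalue $\ell$. Therefore $\ell=\operatorname{sm}(J_\delta)$. ∎

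We call the coordinates in the second block *fast*. One obtains $J_0$ by solving $Cu+Hv=0$ for the fast coordinates $v$ and substituting in $Au+Bv$.

### Step 1. The target polynomials

Let $g=\lceil\sqrt{k/2}\rceil$ and $N=4g+2$. Then $k\le2g^2$ and $n_0=n-2N\ge2$. Fix $\theta>0$ with $3N\theta<\eta$, and let $w_0=1-3\theta$. We replace $d\in(0,1]$ by

$$w=w_0+z=w_0+(1-d)/d\in[w_0,\infty).$$

Let $w_1,\dots,w_k$ correspond to $d_1,\dots,d_k$. Choose disjoint compact intervals $\Omega_i\subset(w_0,\infty)$ with $w_i$ in the interior of $\Omega_i$. For $\tau\in\Omega=\prod_i\Omega_i$, put

$$T_\tau(w)=\mu\,w^{2g^2-k}\prod_{i=1}^k(w-\tau_i),$$

where $\mu>0$ is chosen below. The parameter $\tau$ will be used to place the zeros exactly.

For $1\le l\le g$ and $1\le j\le2g-1$, define

$$\kappa_l=\frac{l\theta}{g+1},\qquad \omega=\sum_l\frac1{\kappa_l},\qquad h(w)=\sum_l\frac1{w+\kappa_l},\qquad \alpha_j=2g+j,$$

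$$Q_0=\prod_l(w+\kappa_l),\qquad Q_j=(\alpha_j-wh)\,Q_0 .$$

These $2g$ polynomials have degree $g$ and positive leading coefficients. They are positive for $w>0$, since $0<wh<g$ there. They are also pairwise coprime, because for $j,j'\ge1$

$$Q_j(-\kappa_l)=\kappa_l\prod_{l'\ne l}(\kappa_{l'}-\kappa_l)\ne0,\qquad Q_j-Q_{j'}=(j-j')Q_0 .$$

Partial fractions give $T_\tau/\prod_{j\ge0}Q_j=e_*+\sum_{j\ge0}R_j/Q_j$, where $\deg R_j<g$ and $e_*>0$ is independent of $\tau$. Expand once more:

$$\phi_j:=\frac{R_j}{Q_0}=\sum_l\frac{e_{jl}}{w+\kappa_l},\qquad 0\le j\le2g-1 .$$

Then

$$\frac{T_\tau}{\prod_{j\ge0}Q_j}=e_*+\phi_0+\sum_{j\ge1}\frac{\phi_j}{\alpha_j-wh}. \tag{C1}$$

Each of $e_*$ and $e_{jl}$ is $\mu$ times a polynomial in $\tau$. Fix $\mu$ so small that $e_*\le1$ and $|e_{jl}|\le1/2$ on $\Omega$. Then fix $W>8g/e_*$ to the right of all the $\Omega_i$.

Call a $C^1$ function $F(w,\tau)$ on $[w_0,W]\times\Omega$ *good* if

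- **(G1)** for each $\tau$, the function $F(\cdot,\tau)$ has exactly $k$ zeros, all simple and in $(w_0,W)$;
- **(G2)** for each $i$, the function $F(w_i,\cdot)$ has one strict sign on the face $\tau_i=\min\Omega_i$ and the opposite strict sign on the face $\tau_i=\max\Omega_i$.

The product of $T_\tau(w)$ with a positive $C^1$ function is good. By compactness, every function sufficiently $C^1$-close to a good function is good.

### Step 2. The network

Let $\nu,\delta\in(0,1)$. The network has the $N$ nodes

$$U_0,\dots,U_{2g-1},\qquad V_1,\dots,V_g,\qquad X,\qquad Y_1,\dots,Y_g,\qquad Z .$$

Let $L$ be the matrix with zero row sums whose nonzero off-diagonal entries are

$$
\begin{aligned}
&L(U_j,V_l)=1-e_{jl}\quad(j\ge0), && L(V_l,U_0)=\kappa_l/\delta,\\
&L(U_0,U_j)=1\quad(j\ge1), && L(U_j,U_0)=\alpha_j-\textstyle\sum_l(1-e_{jl})\quad(j\ge1),\\
&L(X,Y_l)=(\theta-\kappa_l)/\kappa_l, && L(Y_l,X)=\kappa_l/\delta,\\
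&L(X,Z)=\omega/\nu, && L(Z,X)=1/\delta,\\
&L(U_0,X)=\delta, && L(X,U_0)=\delta .
\end{aligned}
$$

All listed entries are positive, so $L$ is irreducible. Assign the following numbers to the nodes.

- $\bar q_X=w_0+\theta$, $\bar q_Z=w_0+2\theta$, and $\bar q_v=w_0$ elsewhere.
- $\beta_{U_0}=e_*$, $\beta_{U_j}=0$ for $j\ge1$, and $\beta_v=-1/\delta$ elsewhere.
- $\gamma_X=-\omega$, $\gamma_Z=\nu/\delta$, and $\gamma_v=-1/\delta$ elsewhere.

Note that $\beta_v+\gamma_v<0$ at every node. For a vector $\varphi$ on the nodes, define

$$\mathcal J(\varphi)=\operatorname{diag}\Big(\frac1{z+\bar q_v}\Big)L+\operatorname{diag}\varphi,\qquad \sigma(\varphi)=\operatorname{sm}\mathcal J(\varphi).$$

Here $z+\bar q_v$ is $w+\theta$ at $X$, $w+2\theta$ at $Z$, and $w$ elsewhere. The function

$$\Gamma(w,\tau)=\sigma(\beta)+\sigma(\gamma)$$

will become the rescaled difference between the invasion and exclusion rates.

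### Step 3. The invasion region

Fix $\nu$ and apply the Lemma to $\mathcal J(\beta)$, with $\xi=(w,\tau)\in[w_0,W]\times\Omega$. All nodes except the $U_j$ are fast. At $\delta=0$ the block $H$ is triangular with negative diagonal. The fast equations give

$$y_{V_l}=\frac{\kappa_l}{w+\kappa_l}\,y_{U_0},\qquad y_X=y_{Y_l}=y_Z=0 .$$

Writing $y_j=y_{U_j}$, the reduced matrix is given by

$$
\begin{aligned}
w(J_0y)_0&=\sum_{j\ge1}(y_j-y_0)+w(e_*+\phi_0-h)\,y_0,\\
w(J_0y)_j&=\alpha_j(y_0-y_j)+w(\phi_j-h)\,y_0\qquad(j\ge1).
\end{aligned}
$$

It is irreducible because $w(h-\phi_j)<3g/2<\alpha_j$. Hence $\sigma(\beta)\to\operatorname{sm}(J_0)$ in $C^1$ as $\delta\downarrow0$.

Write $\operatorname{sm}(J_0)=F_0-h$, and let $y$ be the positive eigenvector with $y_0=1$. The eigenvalue equations become

$$wF_0=\sum_{j\ge1}(y_j-1)+w(e_*+\phi_0),\qquad (\alpha_j-wh)(y_j-1)=w(\phi_j-F_0y_j).$$

Substituting the second in the first and using (C1), we obtain

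$$F_0\cdot\Big(1+\sum_{j\ge1}\frac{y_j}{\alpha_j-wh}\Big)=\frac{T_\tau}{\prod_{j\ge0}Q_j}.$$

Thus $F_0$ is good. It does not depend on $\nu$.

### Step 4. The exclusion region

Assume $\nu(W+2\theta)<1$. Apply the Lemma to $\mathcal J(\gamma)$, with every node except $X$ fast. At $\delta=0$ the block $H$ is again triangular with negative diagonal. Its diagonal entry at $Z$ is $\nu-1/(w+2\theta)$. The fast equations give $y_{U_j}=y_{V_l}=0$ and

$$y_{Y_l}=\frac{\kappa_l}{w+\kappa_l}\,y_X,\qquad y_Z=\frac{y_X}{1-\nu(w+2\theta)} .$$

So, as $\delta\downarrow0$, $\sigma(\gamma)$ converges in $C^1$ to

$$h_\nu=-\omega+\frac1{w+\theta}\left[\frac{\omega(w+2\theta)}{1-\nu(w+2\theta)}-\sum_l\frac{\theta-\kappa_l}{\kappa_l}\,\frac{w}{w+\kappa_l}\right].$$

As $\nu\downarrow0$, the function $h_\nu$ converges in $C^1$ on $[w_0,W]$ to

$$\frac1{w+\theta}\sum_l\left[\frac\theta{\kappa_l}-\frac{\theta-\kappa_l}{\kappa_l}\,\frac w{w+\kappa_l}\right]=\frac1{w+\theta}\sum_l\frac{w+\theta}{w+\kappa_l}=h .$$

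Fix $\nu$ so small that $F_0-h+h_\nu$ is good. Then fix $\delta$ so small that $\Gamma$ is good.

### Step 5. Low dispersal rates

We also need to control $w\ge W$. The diagonal entry of $\mathcal J(\beta)$ at $U_0$ gives

$$\sigma(\beta)\ge e_*-\frac{(2g-1)+3g/2+\delta}{w}\ge e_*-\frac{4g}{w}.$$

Next apply the principal submatrix of $\mathcal J(\gamma)$ on $\{X,Z\}$ to the positive vector $(1,\,1+\nu(w+2\theta))$. Since $\sum_lL(X,Y_l)=\omega\theta-g$, the result is

$$\Big(\frac{g-\delta}{w+\theta},\ \frac{\nu^2(w+2\theta)}{\delta}\Big)\ge0 .$$

Hence $\sigma(\gamma)\ge0$, and

$$\Gamma\ge e_*/2\quad\text{for all } w\ge W,\ \tau\in\Omega. \tag{C2}$$

### Step 6. From the network to a landscape

Replace each node $v$ by two patches $v^+$ and $v^-$. Add $n_0$ *reservoir* patches, arranged in a directed cycle. This gives $n$ patches. For small $\varepsilon>0$, define the kernel as follows.

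- Patch $v^\pm$ sends the fraction $\varepsilon L(u,v)$ of its dispersers to $u^\pm$, for each node $u\ne v$.
- It sends the fraction $\bar q_v+\varepsilon L(v,v)$ to its twin $v^\mp$.
- It divides the remainder, $o_v=1-\bar q_v-\varepsilon\sum_uL(u,v)$, equally among the reservoir patches.
- Each reservoir patch sends $\varepsilon^2$ to each patch $v^\pm$, and $1-2N\varepsilon^2$ to the next reservoir patch.

Since $0<\bar q_v<1$ and $n_0\ge2$, this is an irreducible stochastic matrix with zero diagonal for small $\varepsilon$, uniformly in $\tau$.

The rows of $L$ sum to zero, so the inflow of $v^\pm$ is $\bar q_v+n_0\varepsilon^2$. The inflow of a reservoir patch is $q_*=1-2N\varepsilon^2+(2/n_0)\sum_vo_v$. At $\varepsilon=0$, all inflows are within $3N\theta<\eta$ of one.

Fix $K$ larger than all $|\beta_v|$ and $|\gamma_v|$. Assign the cyclically symmetric payoffs

$$b^{v^\pm}=\varepsilon(K+\beta_v),\qquad c^{v^\pm}=\varepsilon(K-\gamma_v),$$

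and put $b^r=\varepsilon$, $c^r=2\varepsilon$ in the reservoir. Since $\beta_v+\gamma_v<0$, part 1 of the theorem holds for small $\varepsilon$.

Let $f=\varepsilon\varphi$ be either $b$ or $-c$. The matrix $J$ in (A1) preserves the space of vectors that are constant on each twin pair and on the reservoir. Write $y$ for the vector of values on the pairs and $y_*$ for the reservoir value. On this space, $J/\varepsilon$ has the rows

$$
\begin{aligned}
u:&\quad \frac{1+\varepsilon\varphi_u}{z+\bar q_u+n_0\varepsilon^2}\big[(Ly)_u+n_0\varepsilon(y_*-y_u)\big]+\varphi_uy_u,\\
*:&\quad \frac1\varepsilon\left[\frac{1+\varepsilon\varphi_*}{z+q_*}\,\frac2{n_0}\sum_vo_v(y_v-y_*)+\varepsilon\varphi_*y_*\right].
\end{aligned} \tag{C3}
$$

This matrix is quasi-positive and irreducible. Its positive eigenvector lifts to one of $J$, so its stability modulus is $\lambda(f,d)/\varepsilon$.

Apply the Lemma with small parameter $\varepsilon$ and the single fast coordinate $y_*$. At $\varepsilon=0$ we have $H<0$, $B=0$ and $A=\mathcal J(\varphi)$. Let $\mathcal I$ and $\mathcal E$ be the common invasion and exclusion rates of the three strategies. Then

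$$\frac{\mathcal I-\mathcal E}{\varepsilon}\longrightarrow\big(K+\sigma(\beta)\big)+\big(\sigma(\gamma)-K\big)=\Gamma$$

in $C^1$ on $[w_0,W]\times\Omega$. Hence $\mathcal I-\mathcal E$ is good for small $\varepsilon$.

For $w\ge W$, delete the last row and column of (C3). This cannot increase the stability modulus. The remaining matrix converges to $\mathcal J(\varphi)$ uniformly in $w\ge W$ and $\tau\in\Omega$, and its entries are uniformly bounded. Since $\operatorname{sm}$ is uniformly continuous on bounded sets, (C2) gives $\mathcal I-\mathcal E\ge\varepsilon e_*/4$ on this whole range once $\varepsilon$ is small. Fix such an $\varepsilon$.

### Step 7. Placing the zeros

The Poincaré–Miranda theorem [Kulpa, 1997] states that a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for every $i$, its $i$th component has opposite signs on the two faces perpendicular to the $i$th axis. By (G2), there is therefore $\tau\in\Omega$ for which $\mathcal I-\mathcal E$ vanishes at all of $w_1,\dots,w_k$.

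By (G1) these zeros are simple, and there are no others in $[w_0,W]$. For $w\ge W$, and in the limit $d=0$, the difference is positive by Step 6. Finally,

$$\Delta=(\mathcal I-\mathcal E)(\mathcal I^2+\mathcal I\mathcal E+\mathcal E^2),$$

and the second factor is positive. This proves part 2. ∎

## Appendix D: Proof of Theorem 3

Put $\Phi=\operatorname{diag}(1-d+dq_r)$ and $G_f=D^T(I+\operatorname{diag}f)-\Phi$. Their entries are affine in $d$. By (2), there is a nonzero vector $y$ with $G_fy=\lambda(f,d)\Phi y$.

For cyclically symmetric payoffs, $\Delta$ has the same zeros as $\psi(d)=\lambda(b,d)+\lambda(-c,d)$. Taking the tensor product of the two eigenvectors shows that $\chi(\psi(d),d)=0$, where

$$\chi(t,d)=\det\big(t\,\Phi\otimes\Phi-G_b\otimes\Phi-\Phi\otimes G_{-c}\big).$$

This polynomial is nonzero because $\Phi$ is invertible. Its degree in $d$ is at most $2n^2$.

Write $\chi=t^j\chi_1$ with $\chi_1(0,\cdot)\not\equiv0$. The analytic function $\psi$ is not identically zero, so it is nonzero on a dense subset of $(0,1]$. There $\chi_1(\psi(d),d)=0$, and by continuity this holds on all of $(0,1]$. Every zero of $\psi$ is thus a root of $\chi_1(0,\cdot)$, which has at most $2n^2$ roots.

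For arbitrary payoffs, $\Delta=\prod_i\lambda(b_i,d)+\prod_i\lambda(-c_i,d)$. The same argument applies to $\psi=\Delta$ and

$$\chi=\det\big(t\,\Phi^{\otimes6}-G_{b_1}\otimes G_{b_2}\otimes G_{b_3}\otimes\Phi^{\otimes3}-\Phi^{\otimes3}\otimes G_{-c_1}\otimes G_{-c_2}\otimes G_{-c_3}\big),$$

whose degree in $d$ is at most $6n^6$.

Finally, suppose payoffs are cyclically symmetric and either $b$ or $c$ is spatially constant. The inequality $\Delta\le0$ then takes the form $\lambda(f,d)\le\ell$ for a fixed vector $f$ and a constant $\ell$. Rescaling the rows of $J-\ell I$ in (A1) shows that it is equivalent to

$$\operatorname{sm}\left(P^T-\operatorname{diag}(q_r)+\operatorname{diag}\frac{(z+q_r)(f_r-\ell)}{1+f_r}\right)\le0 .$$

The stability modulus of a quasi-positive matrix is a convex function of its diagonal [Cohen, 1981]. The left side is therefore convex in $z$. Hence $\{d\in(0,1]:\Delta(d)\le0\}$ is an interval, possibly empty, and there are at most two thresholds. ∎
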